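# Learning the Identities of a Finite Algebra as a Tree Rewriting System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The table of a finite algebra is a set of rewriting rules without variables, and it can be learnt by membership queries. The identities of the algebra are equations between trees with variables. In this paper, we ask whether they too can be turned into a finite rewriting system with unique normal forms. If each step must lower the height, the existence of such a system is decidable and the system can be learnt. If any terminating system is allowed, existence is $\Pi^0_2$-complete over a fixed alphabet, and no learner finds a system, even in the limit, when one is promised to exist. We also determine which finite algebras lie in a locally finite variety with a finite convergent system.

**Keywords:** Church-Rosser tree rewriting systems, finite algebras, finite basis problem, query learning.

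## 1 Introduction

A rewriting system with unique normal forms decides an equation by simplifying its two sides. Knuth and Bendix [12] gave a procedure which searches for a convergent, that is, terminating and confluent, system for a set of equations. Gallier and Book [6] studied Church-Rosser systems of trees. Jayasrirani, Thomas, Nagar and Robinson [10] used membership queries to learn Church-Rosser systems with finitely many congruence classes, where a reduction is a step that lowers the height. The classes form a finite algebra, and the learnt rules contain no variables.

Universal algebra asks instead for the equations with variables that hold in a finite algebra. McKenzie [14] answered a question of Tarski by proving that it is undecidable whether these identities have a finite basis. Baader [1] determined which varieties of idempotent semigroups have finite convergent systems. Kearnes and Kiss [11] described the finite algebras of bounded essential arity, which they call strongly nilpotent.

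For strings, Ó'Dúnlaing [16] showed that it is undecidable whether a finite system has an equivalent finite Church-Rosser system. A finite monoid, however, always has a finite convergent system, obtained from the length-lexicographic order [2]. Diekert, Kufleitner, Reinhardt and Walter [4] proved that every homomorphism from words to a finite monoid factors through a finite length-reducing confluent system of finite index.

In this paper, we ask whether a learner who has found a finite algebra can go on to find a rewriting system for all its identities. To our knowledge, neither this question nor the corresponding form of Tarski's problem has been considered. We prove the following.

1. For Church-Rosser systems in the sense of [10], existence is decidable, and the system can be learnt with no further queries (Theorem 4.2).
2. For convergent systems, existence is $\Pi^0_2$-complete (Theorem 5.2). All our hard instances have an explicit finite basis, so the difficulty is different from the one in [14].
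3. A convergent system that is known to exist cannot be learnt from membership and equivalence queries, nor in the limit in the sense of Gold [7] (Theorem 5.3).
4. The theorem of [4] extends to trees in any number of variables exactly for the algebras of bounded essential arity (Theorem 6.1).

## 2 Preliminaries

We follow the notation of [10]. The ranked alphabet $\Sigma$ is finite and contains a constant. The number $r\ge2$ bounds its arities. We put $X=\{x_1,x_2,\dots\}$ and $X_n=\{x_1,\dots,x_n\}$.

**Definition 2.1.** *$T_\Sigma(X)$ is the set of finite trees with variables in $X$, and $T_\Sigma$ is the set of ground trees, which have no variables. The subtree of $t$ at the node $u$ is $t/u$. The height of $t$ is $hg(t)$, a leaf having height $0$, and the size of $t$ is its number of nodes. A tree is linear if no variable occurs twice in it. The linearization of $t$ is obtained by giving each occurrence of a variable its own name.*

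**Definition 2.2.** *A finite algebra $A$ is a nonempty finite set with an operation table for each symbol of $\Sigma$. We write $s\equiv_A t$, and call $(s,t)$ an identity of $A$, if $s$ and $t$ have the same value under every assignment of elements of $A$ to the variables.*

**Definition 2.3.** *A tree depends on the variable $x$ if its value in $A$ differs under two assignments that differ only at $x$. The algebra $A$ has bounded essential arity if there is a bound on the number of variables on which a tree can depend.*

Let $hg(t)\ge H\ge1$. The *cut* of $t$ at depth $H$ is the tree $t_0$ obtained by replacing the subtrees at depth $H$ by distinct new variables. Then $hg(t_0)=H$ and $t=\sigma(t_0)$, where the substitution $\sigma$ restores these subtrees and fixes all other variables. Each $\sigma(x)$ has height at most $hg(t)-H$. Therefore

$$hg(s)<H\quad\text{implies}\quad hg(\sigma(s))<hg(t).\tag{1}$$

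Our Turing machines are deterministic and have one two-way infinite tape. A machine *halts uniformly* if it halts from every configuration, with any state and any finite number of nonblank cells. Uniform halting is $\Pi^0_2$-complete by a theorem of Herman [8]; see [5, Corollary 3.8]. Termination of finite tree rewriting systems is in $\Pi^0_2$ [5, Theorem 3.9].

## 3 Church-Rosser Bases and Convergent Bases

In this section, we define the two kinds of basis and obtain a condition that is necessary for both.

**Definition 3.1.** *A system $S$ is a set of rules $s\to t$ with $s,t\in T_\Sigma(X)$. We write $t_1\to_S t_2$ if $t_2$ is obtained by replacing a subtree $\sigma(s)$ of $t_1$ by $\sigma(t)$, for some rule $s\to t$ and substitution $\sigma$. The symmetric closure of $\to_S$ is $\Leftrightarrow_S$, and $\Leftrightarrow_S^*$ is the congruence of $S$. The system is a basis of $A$ if its congruence is $\equiv_A$.*

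**Definition 3.2** ([10]). *We write $t_1\Rightarrow_S t_2$ if $t_1\Leftrightarrow_S t_2$ and $hg(t_1)>hg(t_2)$. A tree is irreducible if it admits no such step. The system is Church-Rosser if any two congruent trees have a common descendant under $\Rightarrow_S^*$.*

**Definition 3.3.** *A tree is normal if it admits no step $\to_S$. The system is convergent if $\to_S$ is terminating and confluent.*

**Example 3.1.** The example of [10] has a binary symbol $a$, a unary symbol $b$ and constants $c,d$. Its six rules are $a(u,v)\to u$ and $b(u)\to u$ for $u,v\in\{c,d\}$. They are the table of an algebra $A=\{c,d\}$. They do not form a basis, since they do not imply $b(x)\equiv_A x$. The two rules $a(x,y)\to x$ and $b(x)\to x$ form a basis that is both Church-Rosser and convergent.

**Lemma 3.1.**

*(a) If $S$ is Church-Rosser, each class contains exactly one irreducible tree, and this tree is lower than every other tree in the class.*

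*(b) If $S$ is convergent, each class contains exactly one normal tree. A tree $s$ is not normal if it is congruent to a tree that lacks some variable of $s$.*

**Proof.** Every tree reduces to an irreducible tree, and two irreducible trees with a common descendant are equal. This gives (a), and the first claim of (b) follows in the same way. Suppose that $s$ contains $y$ and is congruent to a tree without $y$. Renaming $y$ to a new variable gives a tree $s'\ne s$ in the same class. If $s$ were normal, $s'$ would be normal too. □

The next lemma shows that a fixed number of variables suffices to defeat all the equality tests made by a finite system. Local finiteness was studied by Kozák [13] for the related varieties in which given patterns are set equal to a zero.

**Lemma 3.2.** *Let both sides of every rule of $S$ have height at most $h$, and put $n=1+h(1+r+\dots+r^h)$. The variable leaves of any tree $t$ can be relabelled to give a tree $t^*\in T_\Sigma(X_n)$ which is irreducible if $t$ is irreducible, and normal if $t$ is normal.*

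**Proof.** Call two nodes *close* if neither is an ancestor of the other and both are within distance $h$ of their lowest common ancestor. If $t/p$ is not ground, let $\lambda(p)$ be the leftmost variable leaf of this subtree. We label the variable leaves from left to right so that $\lambda(p)$ and $\lambda(p')$ get different labels whenever $p,p'$ are close.

Consider a variable leaf $z$. The nodes $p'$ with $\lambda(p')=z$ form a path going up from $z$. Let $\hat z$ be its top. Suppose that such a node $p'$ is close to a node $p$ on its left, with $t/p$ not ground. Their lowest common ancestor $u$ has $\lambda(u)\ne z$, so $u$ is one of the $h$ nearest proper ancestors of $\hat z$. There are thus at most $n-1$ possible nodes $p$, and some label in $X_n$ is available for $z$.

In the resulting tree $t^*$, equal subtrees at close nodes are ground. Suppose that $t^*/u=\sigma^*(s)$ for a side $s$ of a rule. Every variable repeated in $s$ is then mapped to a ground tree, and the relabelling has not changed such trees. Hence $t/u=\sigma(s)$ for a substitution $\sigma$ such that each $\sigma(x)$ has the same domain as $\sigma^*(x)$. Here we take $\sigma=\sigma^*$ outside the variables of $s$. So every application of a rule to $t^*$, in either direction, can be made in $t$ with the same effect on the height. □

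**Theorem 3.1.** *Let $S$ be a finite system that is Church-Rosser or convergent and has finitely many classes on each $T_\Sigma(X_n)$. Then its irreducible trees, respectively its normal trees, have bounded height. Every finite algebra satisfying the rules of $S$ has bounded essential arity. In particular, this holds for every finite algebra with a finite Church-Rosser or convergent basis.*

**Proof.** Take $n$ as in Lemma 3.2. By Lemma 3.1, $T_\Sigma(X_n)$ contains finitely many irreducible, respectively normal, trees. Since $hg(t^*)=hg(t)$, their largest height $H$ is a bound on all of $T_\Sigma(X)$. Every tree is therefore congruent to a tree with at most $r^H$ leaves. For the last claim, $\equiv_A$ has at most $|A|^{|A|^n}$ classes on $T_\Sigma(X_n)$. □

## 4 Procedure for Learning a Church-Rosser Basis

As in [10], a teacher knows a congruence of finite index on $T_\Sigma$ and answers a membership query by naming the class of a ground tree. Let $A$ be the quotient algebra. For $m=|A|$, put

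$$E=2^{m+m^2},\qquad k=r^E,\qquad H=m^{m^k},\qquad N=r^H.$$

Let $B$ be the finite set of trees in $T_\Sigma(X_N)$ of height at most $H$. Any tree of height at most $H$ can be renamed into $B$. So can any pair of trees of height less than $H$, simultaneously.

### Learning Procedure

The learner keeps one representative of each class that it has met. It queries the constants, and then the trees $f(t_1,\dots,t_n)$ whose arguments are representatives, until no new class appears. This is essentially the procedure of [10], and it yields the table of $A$. The learner then sorts $B$ into classes by evaluating its trees in $A$, and compares heights within each class.

### Learning Algorithm

```
begin
    Obtain the table of A by membership queries
    Partition B into its classes under ≡_A
    If some class has no tree of height less than H, then
        output "no basis" and stop
    If some class has two trees of least height, then
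        output "no basis" and stop
    For t in B, let low(t) be the lowest tree in the class of t
    output S = { t → low(t) : t in B, t ≠ low(t) }
end.
```

### Correctness of the Learning Algorithm

The first lemma holds for every finite algebra. The relation between essential arity and height belongs to the theory of [11]. We give a direct proof because we need the explicit bounds.

**Lemma 4.1.** *The following are equivalent.*

*(a) $A$ has bounded essential arity.*

*(b) No tree depends on more than $k$ variables.*

*(c) Every tree is equivalent under $\equiv_A$ to a tree of height less than $H$.*

*(d) Every class of $B$ contains a tree of height less than $H$.*

**Proof.** (a) implies (b). Suppose that $t$ depends on more than $k$ variables. We may assume that $t$ is linear: if $t$ depends on $x$, changing the occurrences of $x$ one at a time shows that the linearization depends on one of them. Call the variables on which $t$ depends *essential*.

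For a node $u$, let $V_u$ be the set of values of $t/u$. Let $D_u$ be the set of pairs $(a,b)\in A^2$ such that, for some assignment to the variables outside $t/u$, putting $a$ and $b$ at $u$ gives different values of $t$. There are at most $E$ possibilities for $(V_u,D_u)$.

Walk down from the root, always entering a subtree with the most essential variables. Their number falls from more than $r^E$ to $1$, by a factor of at most $r$ at each step, so it takes more than $E$ values. Hence there are nodes $u$ above $v$ with the same pair $(V,D)$ such that $t/u=p(t/v,\bar y)$ and some variable $y$ of the tuple $\bar y$ is essential. Since $t$ is linear, we have:

- $V$ is the set of all $p(a,\bar c)$ with $a\in V$ and $\bar c$ arbitrary;
- $(p(a,\bar c),p(a,\bar c'))\in D$ for some $a\in V$ and some $\bar c,\bar c'$ differing only at $y$;
- for each $(a,b)\in D$ there is $\bar c$ with $(p(a,\bar c),p(b,\bar c))\in D$.

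Put $t_0=t/v$ and $t_{n}=p(t_{n-1},\bar y_n)$, with new copies $\bar y_n$ of $\bar y$. By the first property, every $t_j$ takes all values in $V$. By the second, changing only the $j$-th copy of $y$ can produce a pair of $D$ at $t_j$. By the third, the later variables can be chosen to produce a pair of $D$ at $t_n$. The two entries of a pair of $D$ are different. So $t_n$ depends on all $n$ copies of $y$, contrary to (a).

(b) implies (c). Replace by a constant each variable on which $t$ does not depend. Among the equivalent trees in the remaining variables, choose one of least size. The subtrees along any of its branches define different operations in at most $k$ variables, and there are at most $H$ such operations.

(c) implies (d), since variables outside $X_N$ in the lower tree can be replaced by a constant.

(d) implies (a). If $hg(t)\ge H$, the cut of $t$ at depth $H$ is equivalent to a lower tree. By (1), so is $t$. By repetition, every tree is equivalent to one with at most $N$ leaves. □

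**Theorem 4.1.** *A finite algebra has a finite Church-Rosser basis if and only if it has bounded essential arity and each class of $\equiv_A$ has a unique lowest tree.*

**Proof.** The conditions are necessary by Theorem 3.1 and Lemma 3.1(a).

Suppose that they hold. Let $low(t)$ be the lowest tree equivalent to $t$. It has height less than $H$ by Lemma 4.1. Its variables occur in $t$, since otherwise renaming one would give a second lowest tree. Let $S$ consist of the rules $t\to low(t)$ with $t\in B$ and $t\ne low(t)$.

Take any tree $t\ne low(t)$. If $hg(t)\le H$, a renamed rule gives $t\Rightarrow_S low(t)$. Otherwise write $t=\sigma(t_0)$, where $t_0$ is the cut at depth $H$. Then $t\Rightarrow_S\sigma(low(t_0))$ by (1). All rules are identities of $A$, so induction on the height gives $t\Rightarrow_S^* low(t)$. Thus $S$ is a Church-Rosser basis. □

**Theorem 4.2.** *The algorithm outputs a finite Church-Rosser basis of $A$ if there is one, and reports "no basis" otherwise. In particular, existence is decidable from the table of $A$.*

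**Proof.** The first test decides bounded essential arity, by Lemma 4.1. Suppose that it is passed. A class that meets $B$ attains its least height inside $B$, as we can replace variables outside $X_N$ by a constant. Any two lowest trees of a class can be renamed together into $B$. So the second test decides the uniqueness condition of Theorem 4.1. The output is the system constructed in that proof. □

### Time Analysis

The learner makes $\sum_{f\in\Sigma}m^{\mathrm{arity}(f)}$ queries, one for each entry of the table. For fixed $\Sigma$, the rest of the computation takes time bounded by a tower of exponentials in $m$ of fixed height. We have not tried to improve this bound.

## 5 Undecidability for Convergent Bases

For a convergent basis, the learner is free to choose the normal forms and the direction of the rules. We construct algebras in which only one binary choice remains, and the correct choice depends on which of two Turing machines halts uniformly.

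### The String Systems

The simulation of machines by rewriting goes back to [9], and the use of separate tape letters on the two sides of the head is standard [2]. We modify it so that every move passes through a switch shared by two machines.

Let $M_1,M_2$ have disjoint state sets $Q_1,Q_2$ and a common tape alphabet $\Delta$. The *left letters* are an end marker $\triangleright$ and the letters of a barred copy $\bar\Delta$ of $\Delta$. The *right letters* are an end marker $\triangleleft$ and the letters of $\Delta$. For a letter $c$ of either kind, let $[c]\in\Delta$ be the symbol it stands for, which is the blank for an end marker. Let $c^\circ=c$ if $c$ is an end marker, and let $c^\circ$ be empty otherwise. We also use *switch letters* $\alpha_1,\beta_1,\alpha_2,\beta_2$ and *brackets* $\langle qg\rangle$, $\langle cqg\rangle$, $\langle cqg\rangle'$, each of which is a single letter.

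Let $\{i,j\}=\{1,2\}$ and $q\in Q_i$. Let $c$ be a left letter and $g$ a right letter. Suppose that $M_i$, reading $[g]$ in state $q$, writes $e$ and enters state $p$. Define three letters by $v_1v_2v_3=\overline{[c]}\,\bar e\,p$ for a move to the right, and $v_1v_2v_3=p\,[c]\,e$ for a move to the left. The system $P$ consists of the following rules, for both machines and all such $c,q,g$:

$$\begin{aligned}
&(\mathrm{P1})\quad q\,g\to\langle qg\rangle\,\beta_i\,g^\circ, &&(\mathrm{P2})\quad c\,\langle qg\rangle\to c^\circ\langle cqg\rangle\,\alpha_i,\\
&(\mathrm{P3})\quad \langle cqg\rangle\,\alpha_j\to v_1\langle cqg\rangle', &&(\mathrm{P4})\quad \langle cqg\rangle'\beta_j\to v_2v_3 .
\end{aligned}$$

Put $P_i=P\cup\{\alpha_i\beta_i\to\alpha_j\beta_j\}$. In $P_i$, one move of $M_i$ is carried out as follows:

$$\begin{aligned}
c\,q\,g&\to c\,\underline{\langle qg\rangle\beta_i}\,g^\circ\to c^\circ\,\underline{\langle cqg\rangle\alpha_i\beta_i}\,g^\circ\to c^\circ\,\underline{\langle cqg\rangle\alpha_j\beta_j}\,g^\circ\\
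&\to c^\circ\,\underline{v_1\langle cqg\rangle'\beta_j}\,g^\circ\to c^\circ v_1v_2v_3\,g^\circ .
\end{aligned}\tag{2}$$

**Lemma 5.1.** *In $P_i$, different rules have different left sides, no right side is a left side, and no side is a proper factor of a side.*

**Proof.** The first two claims are read off from the rules. All sides have length two, except those of the forms $\langle q\triangleleft\rangle\beta_l\triangleleft$ and $\triangleright\langle\triangleright qg\rangle\alpha_l$ with $q\in Q_l$. No factor of length two of these words is a side. □

**Lemma 5.2.** *$P_i$ terminates on all words if and only if $M_i$ halts uniformly.*

**Proof.** By symmetry, let $i=1$. By (2), an infinite run of $M_1$ gives an infinite derivation from a word in $\triangleright\bar\Delta^*Q_1\Delta^*\triangleleft$.

Conversely, consider an infinite derivation from an arbitrary word. Each step consumes two adjacent occurrences of letters and creates new ones. We use the following observation.

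> Left letters, states and brackets with three entries never come second in a left side. Right letters, brackets with two entries, $\beta_1$ and $\beta_2$ never come first.

It follows that each underlined factor of (2) can be touched only by the next rule shown there. Thus an application of (P1) starts a *round*, consisting of this step and those later steps of (2) which take place. A round started by a state of $Q_2$ cannot get beyond (P2), since no left side overlaps the factor $\langle cqg\rangle\alpha_2\beta_2$ with $q\in Q_2$.

Only finitely many steps lie outside all rounds. To see this, give weight $4$ to a bracket with two entries, $2$ to $\alpha_1$, $1$ to all other brackets and switch letters, and $0$ to the remaining letters. Every rule except (P1) lowers the weight. A step outside the rounds consumes no letter of positive weight created by a round. So it lowers the total weight of the letters not created by rounds, and no step raises this total.

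Consequently there are infinitely many rounds, and only finitely many letters in the whole derivation are not created by rounds. Link two rounds if the second consumes the state created by the first. Each round consumes one state and creates at most one. So the rounds form finitely many chains, one of which is infinite.

At any time after a chain has started, the letters that it has created and that are not yet consumed form a factor $w_1w_2w_3$, where:

- $w_1$ is a word over $\bar\Delta$, possibly preceded by $\triangleright$;
- $w_2$ is a state or the current underlined factor of a round;
- $w_3$ is a word over $\Delta$, possibly followed by $\triangleleft$.

Indeed, the steps of the chain preserve this form. By the observation and the form of (P1) and (P2), every step that touches such a factor belongs to the chain.

In particular, no chain consumes a letter created by another chain. So the infinite chain takes in only finitely many letters from outside its factor: left letters at the left end, and right letters at the right end. Write these letters on the two sides of its first state, moving outwards in the order in which they are taken in. This gives a finite configuration. Every round of the chain is complete, so it belongs to $M_1$ and performs one move by (2). Hence $M_1$ runs forever from this configuration. □

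We now pass to two letters. If the letters used so far are $\gamma_1,\dots,\gamma_n$, encode $\gamma_l$ by $aab^lab^{n+1-l}$. The code words have equal length, end in $b$, and contain $aa$ only at the beginning. So different occurrences of code words never overlap. Every word over $\{a,b\}$ therefore splits into maximal blocks of code words and the gaps between them. The encoded rules rewrite the blocks independently, keep them nonempty, and leave the gaps unchanged. Thus Lemmas 5.1 and 5.2 remain true after encoding. From now on, $P$, $P_i$ and $\alpha_i\beta_i$ denote the encoded objects.

### The Algebra

Let $\Omega$ consist of the binary symbols $a,b$ and the constants $0,1,2$. For a word $w=f_1\cdots f_n$ over $\{a,b\}$, write

$$w(z;t_1,\dots,t_n)=f_1(f_2(\cdots f_n(z,t_n)\cdots,t_2),t_1).$$

Every tree has exactly one such expression in which $z$ is a leaf. The word $w$ is read along its leftmost branch.

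The systems $P_1$ and $P_2$ have the same sides. Let $F$ be the set of all factors of these sides, and let $K$ exceed their lengths. We write $\bar y$ for a tuple of distinct variables other than $x$, and put $\theta_i=(\alpha_i\beta_i)(x;\bar y)$. The system $R_i$ has the following rules, where $f,f'\in\{a,b\}$:

$$\begin{aligned}
&(\mathrm{R1})\quad u(x;\bar y)\to v(x;0,\dots,0) &&\text{for } u\to v \text{ in } P,\\
&(\mathrm{R2})\quad w(x;\bar y)\to0 &&\text{for } w\notin F,\ |w|\le K,\\
&(\mathrm{R3})\quad f(0,y)\to0,\\
&(\mathrm{R4})\quad f(x,f'(y,z))\to f(x,0),\\
&(\mathrm{R5})\quad \theta_i\to\theta_j .
\end{aligned}$$

Every rule except (R5) erases a variable. The systems $R_1$ and $R_2$ differ only in the direction of (R5), so they have the same congruence. Let $A(M_1,M_2)$ be the quotient of $T_\Omega$ by this congruence.

### Correctness of the Construction

We first show that normal forms exist and are unique, whether or not $R_i$ terminates.

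**Lemma 5.3.** *Every tree rewrites under $R_i$ to a computable normal tree of height less than $K$. Congruent normal trees are equal. The right sides of $R_i$ are normal.*

**Proof.** Put $s'=s$ if $s$ is a leaf, and $s'=0$ otherwise. Let $t=w(z;t_1,\dots,t_n)$ with $z$ a leaf. Define $\nu(t)=0$ if $z=0$ or $w\notin F$. In all other cases, define

$$\nu(t)=\begin{cases}
v(z;0,\dots,0)&\text{if } w\to v \text{ is in } P,\\
(\alpha_j\beta_j)(z;t_1',\dots,t_n')&\text{if } w=\alpha_i\beta_i,\\
w(z;t_1',\dots,t_n')&\text{otherwise.}
\end{cases}$$

Then $t\to^*\nu(t)$. For $z=0$ use (R3), and for $w\notin F$ use (R2) on the prefix of length $\min(n,K)$. In the other cases use (R1), (R4) and (R5).

By Lemma 5.1, no word of $F$ has a side as a proper factor. So the normal trees are $0$ and the trees $w(z;t_1,\dots,t_n)$ in which $w\in F$ is not a left side of $P_i$, all of $z,t_1,\dots,t_n$ are leaves, and $z\ne0$. These include every $\nu(t)$ and every right side of $R_i$. They have height less than $K$ and are fixed by $\nu$.

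It remains to check that a step does not change $\nu(t)$. A step inside $t_l$ turns a tree that is not a leaf into another such tree or into $0$, so $t_l'$ is unchanged. For a step on the leftmost branch there are three cases.

- For (R2) and (R3), the value of $\nu$ is $0$ before and after the step.
- For (R4), none of $w,z,t_1',\dots,t_n'$ changes.
- For (R1) and (R5), $z$ is unchanged and $w=w_1uw_2$ becomes $w_1vw_2$, where $u\to v$ is in $P_i$. If $w_1w_2$ is nonempty, both words lie outside $F$. If it is empty, the two values agree by the definition of $\nu$, since $v$ is not a left side. □

**Lemma 5.4.** *The algebra $A=A(M_1,M_2)$ is finite, and its table is computable from the machines. Both $R_1$ and $R_2$ are bases of $A$.*

**Proof.** By Lemma 5.3, we may take the finitely many ground normal trees as the elements of $A$ and compute the operations by $\nu$. The rules clearly hold in $A$.

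Let $s\ne t$ be normal trees. Some node common to both has different labels in them. We can substitute the constants $1$ and $2$ for the variables so that these labels stay different. By the description of the normal trees, the two resulting ground trees are normal. So $s\not\equiv_A t$. □

**Lemma 5.5.** *$R_i$ terminates if and only if $P_i$ terminates.*

**Proof.** A derivation of $P_i$ from $w$ is imitated by $R_i$ from $w(1;0,\dots,0)$.

Conversely, let $P_i$ terminate. Let $\succ$ be the transitive relation on words generated by steps of $P_i$ and by passing to a proper prefix. It is well founded. Indeed, an infinite descent would contain infinitely many steps of $P_i$, and restoring the deleted suffixes would give an infinite derivation.

For $t=w(z;t_1,\dots,t_n)$ with $z$ a leaf, let $\mu(t)$ be the multiset consisting of $w$, if it is nonempty, and the members of $\mu(t_1),\dots,\mu(t_n)$. A step by (R4) deletes at least one member. Every other step deletes one member or replaces it by a smaller word, and may delete further members. So $R_i$ terminates by the multiset ordering [3]. □

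**Theorem 5.1.** *Let $S$ be a convergent basis of $A(M_1,M_2)$, finite or infinite. If $\theta_i$ is not normal for $S$, then $M_i$ halts uniformly. Consequently, $A(M_1,M_2)$ has a finite convergent basis if and only if at least one of the two machines halts uniformly.*

**Proof.** The rules (R1)–(R4) erase a variable, so their left sides are not $S$-normal, by Lemma 3.1(b). With the assumption on $\theta_i$, no left side of $R_i$ is $S$-normal. Hence every $S$-normal tree is $R_i$-normal.

Let $s\to t$ be a rule of $R_i$. The $S$-normal form of $s$ and the tree $t$ are congruent, and both are $R_i$-normal. They are equal by Lemma 5.3, so $s\to_S^+t$. Thus every step of $R_i$ is a nonempty sequence of steps of $S$, and $R_i$ terminates. By Lemmas 5.5 and 5.2, $M_i$ halts uniformly.

The trees $\theta_1$ and $\theta_2$ are different and congruent, so they cannot both be $S$-normal. This proves one direction of the last claim. For the other, if $M_i$ halts uniformly, then $R_i$ is a finite convergent basis by Lemmas 5.2–5.5. □

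**Theorem 5.2.** *The problem whether a finite algebra, given by its table, has a finite convergent basis is $\Pi^0_2$-complete. It is $\Pi^0_2$-hard already for finite quotients of $T_\Omega$ that are given together with a finite basis.*

**Proof.** For hardness, send a machine $M$ to $A(M_1,M_2)$, where $M_1,M_2$ are copies of $M$, and apply Theorem 5.1 and Lemma 5.4.

For the upper bound, we show that only finitely many systems need be considered. First decide by Lemma 4.1 whether $A$ has bounded essential arity. If it does not, the answer is no by Theorem 3.1. Otherwise let $k,H,B$ be as in Section 4.

Suppose that $S$ is a convergent basis. By Lemma 3.1(b), a normal tree depends on all its variables, so it has at most $k$ of them. The subtrees along one of its branches are different normal trees and define different operations. So its height is less than $H$.

As in the usual interreduction of a convergent system [15], let $S'$ rewrite each tree of $B$ that is not normal to its normal form. A minimal subtree that is not normal has height at most $H$. Hence $S'$ has the same normal trees as $S$. It terminates because each of its steps is a nonempty sequence of steps of $S$. Thus $S'\subseteq B\times B$ has the following properties:

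1. its rules are identities of $A$;
2. no tree of height $H$ is normal, and no two different normal trees are equivalent under $\equiv_A$;
3. it terminates.

Conversely, any subset of $B\times B$ with these properties rewrites each tree to the only normal tree in its $\equiv_A$-class, and is therefore a finite convergent basis. The first two properties can be checked within $B$, and the third is $\Pi^0_2$. A disjunction of $\Pi^0_2$ conditions over a computable finite list is $\Pi^0_2$. □

In an *equivalence query*, the learner proposes a finite system. The teacher either confirms that it is a basis, or returns a pair of trees on which its congruence and $\equiv_A$ disagree.

**Theorem 5.3.** *Consider the finite quotients of $T_\Omega$ that have a finite convergent basis. No algorithm finds such a basis from the table, even with an oracle for the halting problem. No computable learner identifies one in the limit, and none finds one with finitely many membership and equivalence queries.*

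**Proof.** Choose disjoint $\Sigma^0_2$ sets $U,V$ that cannot be separated by a set computable from the halting problem. They are obtained by relativizing Kleene's inseparable pair [17]. Since uniform halting is $\Pi^0_2$-complete, we can compute from $n$ two machines such that $M_1$ halts uniformly exactly when $n\notin U$, and $M_2$ halts uniformly exactly when $n\notin V$. By Theorem 5.1, every $A_n=A(M_1,M_2)$ has a finite convergent basis.

Suppose that such a basis $S_n$ is computable from $n$ with the halting oracle. Then so is the set

$$C=\{n:\theta_1\text{ is normal for }S_n\},$$

where $\theta_1,\theta_2$ are the trees belonging to $A_n$. If $n\in U$, Theorem 5.1 shows that $\theta_1$ is normal. If $n\in V$, it shows that $\theta_2$ is normal, and then $\theta_1$ is not. So $C$ separates $U$ from $V$, a contradiction.

Either kind of learner would provide such a basis $S_n$. For learning in the limit, this is Shoenfield's limit lemma [17]. For query learning, the teacher can be simulated with the oracle. Membership queries are answered from the table. A proposed system is a basis exactly when its rules hold in $A_n$ and the finitely many rules of $R_1$ can be derived from it. The oracle decides these conditions, and a rule for which one of them fails is a counterexample. □

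## 6 Locally Finite Systems

We now ask only for enough identities to leave finitely many classes on each $T_\Sigma(X_n)$. A system with this finiteness property is called *locally finite*. For this question the necessary condition of Theorem 3.1 is also sufficient. We use the following result, which covers alphabets without branching symbols.

**Lemma 6.1** ([4, Theorem 6]). *Let $\Gamma$ be a finite alphabet and let $\psi$ be a homomorphism from $\Gamma^*$ to a finite monoid. There is a finite, confluent, length-reducing string rewriting system with finitely many irreducible words such that $\psi(u)=\psi(v)$ for each rule $u\to v$.*

The idea of padding representatives to a common size, used below, appears for groups in [4, Section 3.1].

**Theorem 6.1.** *For a finite algebra $A$, the following conditions are equivalent, and they are decidable.*

*(a) $A$ has bounded essential arity.*

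*(b) Some finite, convergent, locally finite system consists of identities of $A$.*

*(c) There is such a system in which all sides are linear and every step lowers the size.*

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Theorem 3.1. Condition (a) is decidable by Lemma 4.1. We assume (a), with bound $k\ge1$, and prove (c).

*Profiles.* Given a tree $t$, replace all its leaves, including the constants, by distinct variables. Call a leaf essential if the resulting tree depends on it. Let $\varphi$ be the operation defined on the essential leaves, taken from left to right, and let $z_1,\dots,z_l$ be their labels in $t$. The *profile* of $t$ is $(\varphi;z_1,\dots,z_l)$. Here $l\le k$, so only finitely many $\varphi$ occur.

The profile of a composite tree is found by composing the operations of its parts on disjoint sets of arguments and deleting the inessential arguments. Hence equality of profiles is a congruence that is preserved by substitution. It is contained in $\equiv_A$.

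*Representatives.* For each $\varphi$ arising from a tree with more than $k$ leaves, choose such a tree. Put $x_1,\dots,x_l$ at its essential leaves and ground trees at the others. This gives a linear tree $c_\varphi$ with profile $(\varphi;x_1,\dots,x_l)$.

Let $d$ be the greatest common divisor of the positive arities. Every tree has size congruent to $1$ modulo $d$, and ground trees attain all sufficiently large sizes of this form. Each chosen tree has an inessential leaf, so we can give all the $c_\varphi$ the same size $n$. If there are no such trees, put $n=1$.

Call a tree *large* if it has more than $n$ leaves or has an instance of some $c_\varphi$ as a subtree. Largeness is preserved by substitution and by putting a tree in a context. A large tree $t$ has more than $k$ leaves, so its profile defines a tree $\rho(t)=c_\varphi(z_1,\dots,z_l)$. This tree is large, has size $n$, and has the same profile as $t$. A large tree $t$ of size at most $n$ must be some $c_\varphi$ with leaves substituted for its variables, and then $t=\rho(t)$.

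*Unary chains.* Let $\Gamma$ be the set of unary symbols. Identify two words over $\Gamma$ if they induce the same map on $A$ and have the same first $n$ and last $n$ letters. A word shorter than $n$ is identified only with itself. This is a congruence of finite index. Apply Lemma 6.1 to its quotient, and regard the resulting system $W$ as a set of rules $u(x)\to v(x)$.

These rules act independently on the maximal unary chains of a tree, so $W$ is convergent on trees. They preserve the profile and the number of leaves. They also neither create nor destroy an occurrence of a pattern $c_\varphi$. Indeed, this pattern is linear, has a branching node and has size $n$. So it meets a chain only within the first $n$ or the last $n$ nodes, and these are unchanged. Hence steps of $W$ do not affect largeness.

*The system.* Let $\ell$ exceed the length of every $W$-irreducible word, and put $L=\ell n$. Let $S$ consist of $W$ and the rules $t\to\rho(t)$, where $t$ ranges, up to renaming, over the linear large trees of size greater than $n$ and height at most $L$. This system is finite and linear, and its rules are identities of $A$. Every step lowers the size.

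A normal tree has height less than $L$. Otherwise, the first $L$ nodes of a longest branch include at least $n$ branching nodes. The cut at depth $L$ then has more than $n$ leaves, and its linearization is a left side. Thus $S$ is locally finite. Moreover, a large normal tree has size at most $n$, since otherwise its own linearization is a left side. So it is fixed by $\rho$.

Finally, let $\nu(t)=\rho(t)$ if $t$ is large, and let $\nu(t)$ be the $W$-normal form of $t$ otherwise. A step of $W$ preserves $\nu$. Every other step joins two large trees with the same profile, so it preserves $\nu$ as well. Since $\nu$ fixes all normal trees, congruent normal trees are equal. Hence $S$ is convergent. □

## Conclusion

The queries that reveal a finite algebra also suffice to find a Church-Rosser basis of its identities whenever there is one, because the height determines the normal forms. When any terminating system is allowed, existence becomes $\Pi^0_2$-complete and learning becomes impossible. Existence is decidable again if we ask only for a locally finite system that the algebra satisfies. The exact complexity of the test in Theorem 4.2 remains to be determined.
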